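# The Sharp Mixing Rate of Non-Exit Flow Maps in Convex Domains at Every Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models for diffusions in bounded domains split each time step into an exit decision and a non-exit transition. We ask how fast the non-exit transition, iterated on its own, forgets its input. Consider Brownian motion in a convex domain of diameter $D$, with any convex killing rate and any step $h>0$. We prove that the relaxation rate exceeds that of the interval of length $D$ by at least $c_d\,\ell_2^2/D^4$, where $\ell_2$ is the second principal standard deviation of the normalized survival probability. The constant depends only on the dimension, and the order of the remainder is optimal for every $h$. The limits $h\to0$ and $h\to\infty$ give the Payne–Weinberger and fundamental gap inequalities, each with a remainder.

## 1. Introduction

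A diffusion killed at the boundary of a domain can be simulated in two stages. Yang, Liu, del-Castillo-Negrete, Cao and Zhang [1] train one network to decide whether a particle exits during a step of length $h$, and a generator to draw its next position if it does not. They also observe that a generator trained on confined data and run alone follows a different dynamics. The exact target of their generator is a Markov kernel $Q_h$, the law of one step conditioned on survival. We ask how fast this kernel forgets its input, and which domain makes it forget most slowly.

Let $\gamma(h)$ be the relaxation rate of $Q_h$ per unit time. Its two limits are classical. For short steps, the chain is the "myopic conditioning" of Burdzy and Chen [2], which converges to reflected Brownian motion. The Payne–Weinberger inequality [3] bounds the rate of that process below by $\pi^2/D^2$ on convex domains. For long steps, the rate becomes the gap between the first two Dirichlet eigenvalues. Andrews and Clutterbuck [4] bounded it below by $3\pi^2/D^2$, also in the presence of a convex potential.

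Amato, Bucur and Fragalà [5] added remainders at both ends. In the Neumann case they obtained the square of the second John semi-axis, divided by $D^4$. In the Dirichlet case without potential they obtained $w^6/D^8$, where $w$ is the width. They note that their method does not reach any geometric size other than the width there [5, Remark 3]. With a potential, no remainder depending only on the domain is possible [5, Remark 5], [6]. We know of no sharp bound for $0<h<\infty$.

We prove that, for every convex domain in dimension $d\ge2$, every convex killing rate and every $h>0$,
$$\gamma(h)\ \ge\ \gamma_D(h)+c_d\,\frac{\ell_2^2}{D^4}. \tag{1}$$
Here $\gamma_D$ is the rate for an interval of length $D$, which is the first test problem of [1]. The number $\ell_2^2$ is the second largest eigenvalue of the covariance of the density proportional to $1-\mathbb P_{\rm exit}$. As $h\to0$, (1) recovers the Neumann theorem of [5]. As $h\to\infty$, it gives a second-axis remainder for the fundamental gap, valid for all convex potentials.

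The bound without remainder follows by the method of [4], in the probabilistic form of Gong, Li and Luo [7], which uses mirror coupling [8]. The main work is the uniform remainder. We place two coupled pairs side by side near the ends of a diameter. The diagonals of the resulting quadrilateral are longer than its long sides, and this prevents both pairs from following the one-dimensional model. A change of measure carries this local defect to the scale $\sqrt h$.

Section 2 sets up the problem, Section 3 proves (1), and Section 4 treats short steps, long steps and boxes.

## 2. Problem setting

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is open, bounded and convex, with diameter $D$. The function $V\ge0$ is convex and smooth near $\overline\Omega$.

A particle $x+\sqrt2\,W_t$ is killed when it leaves $\Omega$, and at rate $V$ inside. In [1], $V=0$. Let $P_t=e^{t(\Delta-V)}$ be the Dirichlet semigroup, $p_t$ its kernel, and $u_t=P_t1$, so that $\mathbb P_{\rm exit}=1-u_h$. Define
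$$Q_hf=\frac{P_hf}{u_h},\qquad \nu=\frac{u_h\,dx}{\int u_h},\qquad e^{-h\gamma(h)}=\|Q_h\|_{L^2_0(\nu)}, \tag{2}$$
where $L^2_0$ consists of the functions of mean zero. The operator $Q_h$ is self-adjoint and nonnegative on $L^2(\nu)$. If starting points are uniform and only non-exit transitions are kept, $e^{-h\gamma(h)}$ is the maximal correlation between input and output.

Choose coordinates in which $\nu$ has mean zero and covariance $\operatorname{diag}(\ell_1^2,\dots,\ell_d^2)$, with $\ell_1\ge\dots\ge\ell_d$. By scaling we take $D=1$ until Section 4.

**The conditioned process.** The functions $u_t$ are log-concave [9]. Put $b_t=\nabla\log u_t$ for $0<t\le h$, and extend it with period $h$. We regard $t$ as a clock that runs down. The process started at clock $t$ solves
$$dX_s=2b_{t-s}(X_s)\,ds+\sqrt2\,dW_s . \tag{3}$$
It is a Doob transform of the killed process. It therefore stays in $\Omega$ and makes one $Q_h$ transition per period. If $\nu_t\propto u_tu_{h-t}\,dx$, again extended periodically, it carries $\nu_t$ to $\nu_{t-s}$. We usually omit the clock from the notation.

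**Mirror pairs.** For $x\ne y$ put
$$r=|y-x|,\qquad \omega=\frac{y-x}{r},\qquad \sigma=1-r,\qquad \zeta=(b(x)-b(y))\cdot\omega\ge0 .$$
In a mirror pair $(X,Y)$, both components solve (3), and $Y$ is driven by $(I-2\omega\omega^\top)dW$. After they meet we set $Y=X$. Before that,
$$d\sigma=2\zeta\,ds+\sqrt8\,dB,\qquad dB=\omega\cdot dW. \tag{4}$$

**The model process.** Let $\bar u_t$ be the survival probability on $(0,1)$ with $V=0$. For $0<\sigma\le1$ and $0<t\le h$, and then periodically, put
$$\Psi_t(\sigma)=2(\log\bar u_t)'(\sigma/2),\qquad H=-\partial_\sigma\Psi\ge0,\qquad Z=\zeta-\Psi(\sigma).$$
We set $Z=0$ after the pair meets. The model process of a pair starts at $\sigma_0$, is absorbed at $1$, and solves
$$d\tilde\sigma=2\Psi(\tilde\sigma)\,ds+\sqrt8\,dB. \tag{5}$$
Until absorption, $\tilde\sigma/2$ is the process (3) on $(0,1)$.

We will use the following comparison. Suppose $d\sigma^1\le2\Psi(\sigma^1)ds+dn^1$ and $d\sigma^2\ge2\Psi(\sigma^2)ds+dn^2$, with $n^1,n^2$ continuous and zero initially. Since $\Psi$ decreases, looking at the last time when $\sigma^1\le\sigma^2$ gives
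$$\sigma^1_s-\sigma^2_s\le(\sigma^1_0-\sigma^2_0)_++2\sup_{[0,s]}|n^1-n^2|. \tag{6}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$. We write $L=\min(\sqrt h,1/100)$.

## 3. Comparison of the non-exit kernel with the interval

Section 3.1 collects estimates for the model, and Section 3.2 proves the bound without remainder. Section 3.3 shows that transverse motion forces a pair away from its model. Section 3.4 combines these results.

### 3.1. The one-dimensional model

**Lemma 1.** *For $0<t\le h$, the function $\Psi_t$ is convex, $\sigma\Psi_t$ is nonincreasing, and*
$$0\le\Psi_t\le\min\Big(\frac4\sigma,\frac{96t}{\sigma^3}\Big),\qquad \Psi_t\ge\frac4\sigma-\frac{C\sigma}{t\wedge1},\qquad H_t\le\frac4{\sigma^2}+\frac C{t\wedge1}. \tag{7}$$
*In particular, $\Psi\le CL^2/\sigma^3$ and $H\le CL^2/\sigma^4$.*

*Proof.* The function
$$g(x)=\bar u_t'(x)=4\sum_{n\ \rm odd}e^{-n^2\pi^2t}\cos n\pi x$$
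is twice the Dirichlet heat kernel of $(-\frac12,\frac12)$ started at $0$. Thus $g(x)e^{x^2/4t}$ is a multiple of a bridge survival probability, and is even and log-concave [9]. With $x=\sigma/2$,
$$\frac4{\sigma\Psi}=\int_0^1\frac{g(qx)}{g(x)}\,dq.$$
The integrand increases with $x$ and is at least $1+(1-q^2)x^2/4t$. This gives the monotonicity and the first bound.

The cosine series gives $|g'(x)|\le Cg(0)\min(x,\sqrt{t\wedge1})/(t\wedge1)$. Hence $\bar u_t(x)\ge cg(0)\min(x,\sqrt{t\wedge1})$ for $x\le\frac12$. The other two bounds follow from $\sigma\Psi\ge4g(x)/g(0)$ and $H=\Psi^2/4-g'/\bar u_t$.

For convexity we use the one-site GHS inequality [10]. It says that if $F$ is even and $C^1$, $F(y)\to\infty$, and $F'$ is convex on $[0,\infty)$, then $z\mapsto\log\int e^{zy-F(y)}dy$ has nonpositive third derivative for $z\ge0$. Applied to $F+y^2/4s$, it shows that Gaussian convolution preserves the class of such functions $e^{-F}$ with $F$ convex. So does multiplication by $e^{-s(2y)^{2n}}$. The Trotter formula, followed by $n\to\infty$, shows that $-(\log\bar u_t)'(\frac12+y)$ is convex for $0\le y<\frac12$. This is the convexity of $\Psi$.

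Finally, convexity gives $H(\sigma)\le2\Psi(\sigma/2)/\sigma$. ∎

By (7), until absorption the model lies above $\sigma_0+\sqrt8B$ and below the three-dimensional Bessel process with generator $4\partial^2+8\sigma^{-1}\partial$.

Let $G_t(\sigma)$ be the probability that the model, started at clock $t$, is unabsorbed at clock $0$. Put $\Gamma=-\partial_\sigma G\ge0$. The supremum $\|G_t\|$ is nonincreasing in $t$, and
$$\partial_tG=4G''+2\Psi G',\qquad \partial_t\Gamma=4\Gamma''+2(\Psi\Gamma)'.$$
By symmetry of the interval, both equations extend to $0<\sigma<2$.

**Lemma 2.** *For $t\ge3$,*
$$G_t(\sigma)\le C(1-\sigma)\|G_t\|,\qquad \Gamma_t(\sigma)\ge c\,\sigma\, e^{-CL^2/\sigma^2}\|G_t\|. \tag{8}$$

*Proof.* The Bessel process started at $\frac14$ stays below $1$ until time $s$, and ends at or below $\frac14$, with probability at least $ce^{-4\pi^2s}$. Hence $G_{t-s}(\frac14)\le Ce^{4\pi^2s}G_t(\frac14)$.

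Start the model below $\frac14$, and let $\tau$ be its hitting time of $\frac14$, capped at $t$. Up to $\tau$, the process $e^{4\pi^2s}\cos\pi\tilde\sigma_s$ is a supermartingale. Thus $\mathbb Ee^{4\pi^2\tau}\le\sqrt2$, and
$$\|G_t\|\le CG_t(\tfrac14)=C\int_{1/4}^1\Gamma_t .$$
The coefficients of the equation for $\Gamma$ are bounded on compact subsets of $(0,2)$, uniformly in $h$. The parabolic Harnack inequality [11] therefore gives $\sup\Gamma_{t-1}\le C\inf\Gamma_t$ on $[\frac14,1]$ for $t\ge2$. It follows that $c\|G_t\|\le\Gamma_t\le C\|G_t\|$ there. This proves the first claim, and the second for $\sigma\ge\frac14$.

Let $\sigma<\frac14$ and $\beta=\sigma+\sqrt8B$. With probability at least $c\sigma$, the process $\beta$ reaches $\frac14$ before $\sigma/2$ and before time $1$. By the Brownian Green function, the expectation of $\int\beta^{-4}ds$ up to that time, on that event, is at most $C\sigma\int_{\sigma/2}^\infty y^{-3}dy\le C/\sigma$. Conditionally on the event, $\int H(\tilde\sigma)ds$ thus has mean at most $CL^2/\sigma^2$. Stop the nonnegative local martingale $e^{-2\int H}\Gamma(\tilde\sigma)$ when $\tilde\sigma=\frac14$, and apply Jensen's inequality. ∎

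### 3.2. The bound without remainder

The next lemma is the log-concavity estimate of [4], proved as in [7], for the initial datum $1$.

**Lemma 3.** *We have $Z\ge0$ for all pairs and clocks. Within a step, $e^{-2\int_0^sH}Z_s$ is a supermartingale.*

*Proof.* Since $\partial_tb=\Delta b+2(b\cdot\nabla)b-\nabla V$, the process $b(X)$ has drift $\nabla V(X)$. Also $d\omega=\frac2r(b(Y)-b(X))_\perp ds$, where $\perp$ denotes the part orthogonal to $\omega$. Hence $\zeta$ has drift
$$-(\nabla V(Y)-\nabla V(X))\cdot\omega-\tfrac2r|(b(Y)-b(X))_\perp|^2\le0.$$
Since $\partial_t\Psi=4\Psi''+2\Psi\Psi'$, the drift of $\Psi(\sigma)$ is $-2HZ$. So $e^{-2\int H}Z$ is a local supermartingale.

Suppose first that the diameter is less than $1$. Then $\sigma$ is bounded away from zero, and $Z\ge-\Psi$ is bounded below. Moreover, $\Psi\to0$ both when the pair meets and when the step ends. Fatou's lemma gives $Z_0\ge0$. The case of diameter $1$ follows by scaling and continuity. A nonnegative local supermartingale is a supermartingale. ∎

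**Theorem 1.** *Under Assumption 1, $\gamma(h)\ge\gamma_D(h)$ for all $h>0$.*

*Proof.* By (6) and Lemma 3, $\sigma\ge\tilde\sigma$. So a pair started at clock $nh$ fails to meet by clock $0$ with probability at most $\|G_{nh}\|$.

By symmetry, $G_{nh}(\sigma)$ is the value at $\sigma/2$ of the $n$th power of the interval's kernel, applied to $\operatorname{sgn}(\frac12-x)$. This function has mean zero, and that kernel maps $L^2$ of its invariant law boundedly into $L^\infty$. Hence $\|G_{nh}\|\le C_he^{-nh\gamma_D(h)}$.

For bounded $f$ of mean zero we obtain $\|Q_h^nf\|_\infty\le2C_he^{-nh\gamma_D(h)}\|f\|_\infty$. The spectral theorem finishes the proof. ∎

The loss in this comparison is the increasing process $A_s=2\int_0^sZ\,\Gamma(\sigma)$. Indeed, Itô's formula shows that for stopping times $\tau$ before clock $0$,
$$\mathbb EA_\tau=G_t(\sigma_0)-\mathbb EG_{t-\tau}(\sigma_\tau)=\mathbb E\big[G_{t-\tau}(\tilde\sigma_\tau)-G_{t-\tau}(\sigma_\tau)\big]. \tag{9}$$

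### 3.3. Transverse motion near the ends of a diameter

From now on $d\ge2$. Let $\Pi$ be the projection onto the first two coordinates, and put
$$\ell=\ell_2/100,\qquad a=\max(\ell,L),\qquad F(x)=\sup_{y\in\Omega}|x-y|.$$
Let $S_M=\{x\in\Omega:F(x)\ge1-Ma\}$. Both points of a pair with $\sigma\le Ma$ lie in $S_M$.

#### 3.3.1. The size of the drift

**Lemma 4.** *For any starting point and any $s\ge1$, the law of $X_s$ is at most $3\nu_{t-s}$. For every clock $t$ and every $M\ge1$,*
$$\int|x|^2d\nu_t\le C\ell_1^2,\qquad \int_{S_M}\big(1+\ell\,|\Pi b_t|\big)\,d\nu_t\le\frac{CMa}{\ell_1^3}.$$

*Proof.* For the first claim we use the coupling proof of Wang's Harnack inequality [12]. Drive two solutions of (3) by the same noise, and give one an extra drift of size $2$ toward the other. They meet by time $\frac12$. By Girsanov's theorem, the transition operator $\mathcal T$ over time $\frac12$ satisfies $(\mathcal Tf(y))^2\le3\,\mathcal Tf^2(x)$.

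Integrating in $x$ shows that $\mathcal T:L^2\to L^\infty$ has norm at most $\sqrt3$ for the measures $\nu_t$. The process with marginals $\nu_t$ is invariant under time reversal, so the adjoint of $\mathcal T$ obeys the same bound. Two half steps therefore map $L^1$ to $L^\infty$ with norm at most $3$.

Next subtract the first Dirichlet eigenvalue from $V$, which changes neither $b_t$ nor $\nu_t$. Then $m_t=\sup u_t\ge1$, and $N_t=\int u_t$ is nonincreasing. Log-concavity gives $u_t(\frac{x+x'}2)^2\ge u_t(x)u_t(x')$, so
$$N_t\ge N_{2t}=\int u_t^2\ge2^{-d}m_tN_t.$$
Thus $m_t\le2^d$. For $h/2\le s\le h$ we also get $u_h=P_su_{h-s}\le2^du_s$ and $N_s\le2^dN_h$.

Write $\|x\|^2=\sum x_i^2/\ell_i^2$. An isotropic log-concave density is at most $C$, and is at least $c$ on a centered ball of radius $c$ [13]. Consequently $N_h$ is comparable to $\prod\ell_i$, and $u_s\ge c_0$ on $\{\|x\|\le c\}$. The convex set $\{u_s\ge c_0/2\}$ contains this ellipsoid and has volume at most $C\prod\ell_i$, so it lies in $\{\|x\|\le C\}$. Log-concavity along rays yields
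$$u_s(x)\le Ce^{-c\|x\|},\qquad h/2\le s\le h. \tag{10}$$
One of $t$ and $h-t$ is in this range, and the second moment bound follows.

Tile space by boxes with sides $a,\ell_2,\dots,\ell_d$, indexed by $(n_1,n')\in\mathbb Z\times\mathbb Z^{d-1}$. The variation of a log-concave function on a segment is at most twice its supremum there. Thus each box $\mathcal B$ satisfies
$$\int_{\mathcal B}(u_t+\ell|\Pi\nabla u_t|)\,u_{h-t}\le5|\mathcal B|\sup_{\mathcal B}u_t\,\sup_{\mathcal B}u_{h-t}\le C|\mathcal B|e^{-c|n'|}.$$

The function $F$ is convex and $1$-Lipschitz. Also $F(0)\le1-\ell_1^2/2$, because $|y|^2+\ell_1^2\le\int|x-y|^2d\nu\le1$ for $y\in\Omega$. If a box with index $n'$ meets $S_M$ at $x$, then $|x_1|\le1$ and $|F(x_1,0)-1|\le C(M+|n'|)a$. By convexity, such $x_1$ lie in two intervals of length $C(M+|n'|)a/\ell_1^2$. Summing over the boxes and dividing by $N_h$ proves the last bound. ∎

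#### 3.3.2. Separation from the model

For a length $\rho>0$, define
$$\Theta_t(x)=\mathbb E\min\Big\{1,\ \frac1\rho\int_0^{2\rho^2}|\Pi b(X_s)|\,ds\Big\},$$
where $X$ starts from $x$ at clock $t$. When $\Theta$ is small, the first two coordinates move almost freely at scale $\rho$.

**Lemma 5.** *There is $\theta>0$ such that every $K\ge1$ admits $\eta=\eta(K,d)\in(0,\frac12)$ with the following property. Suppose $\rho\le\eta$, $t\ge1$, $\sigma_0\le K\rho$ and $\Theta_t(x)+\Theta_t(y)\le\theta$. Then, with probability at least $\eta$, some $s\le2\rho^2$ satisfies*
$$\eta\rho\le\sigma_s\le\tfrac12\quad\text{and}\quad\sigma_s-\tilde\sigma_s\ge\eta\rho^2. \tag{11}$$

*Proof.* Fix $K$, and suppose the claim fails along a sequence of data with $\eta\to0$, hence $\rho\to0$. The symbols $o$ and $O$ are meant in probability along this sequence, uniformly for $s\le2\rho^2$. We choose a small $\alpha$ and then a large $N$, both depending on $K$.

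In this proof $C$ is independent of $K,\alpha,N$. We call a statement *likely* if, far along the sequence, it costs at most $1/100$ in probability. Fewer than twenty such statements are used, so they hold together with positive probability.

*Step 1: four pairs.* Take a unit vector $v$ in the range of $\Pi$ that is orthogonal to $y-x$. For $i,j\in\{0,1\}$, let $(X^{ij},Y^{ij})$ be the mirror pair from $(x,y)$ driven by
$$\sqrt2\,dW^{ij}=\sqrt2\,dW+\frac i\rho\,v\,1_{\{s\le\rho^2\}}ds-\frac{jN}\rho\,\omega^{ij}1_{\{\rho^2<s\le T_1\}}ds,$$
and let $\tilde\sigma^{ij}$ be its model. Here $T_1$ is the first time $s\ge\rho^2$ with $\tilde\sigma^{01}\le\alpha^2\rho$, capped at $(1+\alpha^2)\rho^2$. Thus $i=1$ shifts a pair sideways, and $j=1$ pulls its points apart. Put $T_2=T_1+\alpha^2\rho^2$ and $U=N(T_1-\rho^2)/\rho$.

By Girsanov's theorem, an event of probability $p$ for the unperturbed pair has probability at most $C_N\sqrt p$ for each of the four pairs. For $j=0$ the bound is $2\sqrt p$. With probability tending to one, (11) therefore occurs for none of them, and all $\sigma^{ij}$ are $O(\rho)$.

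Since $-b$ is monotone, two solutions of (3) can separate only through their driving terms. The direction $\omega$ is a Lipschitz function of the pair when $r\ge\frac12$. So differences of directions contribute only $O(\rho^2)$, as Itô's formula for $(|\cdot|^2+\rho^4)^{1/2}$ shows. Therefore
$$|X^{1j}-X^{0j}|\le\rho+o(\rho),\qquad |X^{i1}-X^{i0}|\le U+o(\rho), \tag{12}$$
and the same holds for $Y$.

*Step 2: the shift persists.* If $\theta$ is small, it is likely that $\int_0^{2\rho^2}|\Pi b|\le\rho/100$ along all $X^{i0}$ and $Y^{i0}$. For $z=Y^{i0}-X^{i0}$ we have $z_0\cdot v=0$ and
$$d(z\cdot v)=2\big(b(Y^{i0})-b(X^{i0})\big)\cdot v\,ds-\sqrt8\,(\omega^{i0}\cdot v)\,dB^{i0}.$$
While $|\omega^{i0}\cdot v|\le\rho$, the last term contributes $O(\rho^2)$, so this bound persists. At time $T_2$ we obtain
$$(X^{10}-X^{00})\cdot v\ge0.95\rho,\qquad (Y^{10}-Y^{00})\cdot v\ge0.95\rho.$$
By (12), $|\omega^{1j}-\omega^{0j}|\le C\rho$. Hence it is likely that $|B^{1j}-B^{0j}|\le C\rho^2$, and (6) gives
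$$|\tilde\sigma^{1j}-\tilde\sigma^{0j}|\le C\rho^2. \tag{13}$$

*Step 3: pulling preserves the shift.* Let $\sigma_*=\tilde\sigma^{00}_{\rho^2}$, which is likely to be at most $CK\rho$. On $(\rho^2,T_1)$, the drift of $\tilde\sigma^{01}$ is at most $(8\alpha^{-2}-2N)/\rho$. For large $N$ it is thus likely that the cap is not reached and that $2U\le\sigma_*+\alpha\rho$. It is also likely that, at time $T_2$,
$$\tilde\sigma^{00}\ge\sigma_*-C\alpha\rho,\qquad \alpha\rho/C\le\tilde\sigma^{01}\le C\alpha\rho.$$
For the middle inequality, note that after $T_1$ the model dominates a reflected Brownian motion.

Since (11) does not occur, $\sigma^{i1}=\tilde\sigma^{i1}+o(\rho^2)$ at $T_2$. It follows that $r^{i1}-r^{i0}\ge2U-C\alpha\rho$. By (12), pulling has displaced each point by at most $U+o(\rho)$, and so by at least $U-C\alpha\rho$ along the chord. By Pythagoras' theorem, the displacement orthogonal to the chord is at most $C\sqrt{\alpha K}\rho$.

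Put $\xi=X^{11}-X^{01}$ and $\xi'=Y^{11}-Y^{01}$. For small $\alpha$, at time $T_2$ both vectors have length at most $\rho+o(\rho)$ and $v$-component at least $0.9\rho$. Consider the two diagonals, and let
$$\Sigma=1-\tfrac12\big(|Y^{11}-X^{01}|+|Y^{01}-X^{11}|\big).$$
Taylor expansion of the norm gives
$$\tfrac12(\sigma^{01}+\sigma^{11})-\Sigma=\frac{\xi_\perp\cdot\xi'_\perp}{2r^{01}}+O(\rho^3), \tag{14}$$
where $\perp$ refers to $\omega^{01}$. Since $v\cdot\omega^{01}=O(\rho)$, this is at least $\rho^2/4$ at $T_2$. By (12), it is at most $2\rho^2$ at $T_1$.

*Step 4: the model erases the excess.* Apply Lemma 3 to both diagonals and use the convexity of $\Psi$. On $[T_1,T_2]$ this gives
$$d\Sigma\ge2\Psi(\Sigma)\,ds+dn,$$
where $n$ collects the martingale terms and Itô corrections. The directions of the two pairs and their diagonals agree up to $C\rho$. So it is likely that the increments of $n$ and of $\sqrt8B^{11}$ on this interval differ from those of $\sqrt8B^{01}$ by at most $C\alpha\rho^2$.

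Let $\sigma^-$ and $\sigma^+$ solve (5) with noise $B^{01}$, starting at time $T_1$ from $\min(\Sigma,\tilde\sigma^{01})$ and $\max(\tilde\sigma^{01},\tilde\sigma^{11})$. By (13) and (14), initially
$$(\sigma^+)^2-(\sigma^-)^2\le C\alpha^2\rho^3.$$
The left side is a nonnegative supermartingale, because $\sigma\Psi$ is nonincreasing. So a bound of the same form is likely at $T_2$. There $\sigma^+\ge\alpha\rho/C$, and hence $\sigma^+-\sigma^-\le C\alpha\rho^2$.

By (6), at $T_2$ we also have $\Sigma\ge\sigma^--C\alpha\rho^2$ and $\tilde\sigma^{i1}\le\sigma^++C\alpha\rho^2$. The left side of (14) is therefore at most $C\alpha\rho^2$. For small $\alpha$ this contradicts Step 3. ∎

#### 3.3.3. Transfer to the scale of one step

When $\rho$ is much smaller than $L$, pairs reach the scale $\rho$ too rarely for Lemma 5 to suffice. We use the supermartingale of Lemma 3 instead.

**Lemma 6.** *Every $\kappa\in(0,1)$ adm’s $\delta=\delta(\kappa,d)>0$ with the following property. Suppose that $t\ge2$, that at least $\kappa L^2$ time remains in the current step, and that*
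$$L\le\sigma_0\le2L,\qquad \rho\le\delta L,\qquad \frac1{L^2}\int_0^{L^2}\mathbb E[\Theta(X_s)+\Theta(Y_s)]\,ds\le\delta.$$
*Then $Z_0\ge\delta\rho^2/L^2$.*

*Proof.* Constants may depend on $\kappa$. Put $s_*=\kappa L^2/4$. We choose a large $K$ and then a small $\delta$.

*Step 1: a smoothing estimate.* Let $X,X'$ solve (3) with the same noise. Put $\xi=X'-X$, $\beta=b(X')-b(X)$ and $J=-\beta\cdot\xi\ge0$. Then $d|\xi|^2=-4J\,ds$. Within a step, the drift of $J$ is at most $-2|\beta|^2$, by the computation in Lemma 3. Thus
$$|\xi_s|^2+4sJ_s+8\int_0^sq|\beta_q|^2dq$$
is a supermartingale. Integrating to the end of the step gives
$$\mathbb E\int q\,|\beta_q|^2dq\le|\xi_0|^2/8. \tag{15}$$
This is a stochastic analogue of the smoothing estimate for convex gradient flows [14].

Let $\mathcal G=4\partial_\sigma^2-8\sigma^{-1}\partial_\sigma$. The diffusion with generator $\mathcal G$ hits $0$ at a time with mean $\sigma^2/8$ and density $k_\sigma(q)=c\,\sigma^3q^{-5/2}e^{-\sigma^2/16q}$. For $s<s_*$, define
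$$\Phi(s,x,\sigma)=\int_0^{s_*-s}k_\sigma(q)\,\mathbb E[\Theta(X_{s+q})\mid X_s=x]\,dq.$$
This is an expected payoff for $X$ and an independent $\mathcal G$-diffusion. It is therefore a smooth solution of
$$(\partial_s+\Delta_x+2b\cdot\nabla_x+\mathcal G)\Phi=0.$$
By the definition of $\Theta$, the Cauchy–Schwarz inequality and (15),
$$|\Phi(s,x',\sigma)-\Phi(s,x,\sigma)|\le\frac1\rho\int_0^{s_*-s} k_\sigma(q)\int_q^{q+2\rho^2}\mathbb E|\beta_{q'}|\,dq'\,dq\le\rho\Big(\int_0^\infty\frac{k_\sigma(q)^2}q\,dq\Big)^{1/2}|x'-x|.$$
The same estimate applies with $\partial_\sigma k_\sigma$ in place of $k_\sigma$. Scaling gives
$$|\nabla_x\Phi|\le C\rho/\sigma^2,\qquad |\nabla_x\partial_\sigma\Phi|\le C\rho/\sigma^3. \tag{16}$$

*Step 2: a change of measure.* Let $\tau$ be the first time at which $\sigma\in\{K\rho,4L\}$ or $Z\ge1$, capped at $s_*/2$. Change the drift of $B$ up to $\tau$ so that, under the new measure $\mathbb P^*$,
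$$d\sigma=-\frac8\sigma\,ds+\sqrt8\,dB^*.$$
This adds a drift of size at most $C/\sigma$ to $X$ and to $Y$. By scaling, the event that $\sigma_\tau=K\rho$ or $Z_\tau\ge1$ has $\mathbb P^*$-probability at least some $p=p(\kappa)>0$.

Put $\Phi_s=\Phi(s,X_s,\sigma_s)+\Phi(s,Y_s,\sigma_s)$. Since $k_\sigma\le C/\sigma^2$, we have $\Phi_0\le C\delta$. Its drift comes only from the added drifts and from the covariations of $X$ and $Y$ with $\sigma$. By (16), it is at most $C\rho/\sigma^3$. The drift of $1/\sigma$ is $16/\sigma^3$, so
$$\mathbb E^*\Phi_\tau\le C\delta+C/K.$$
Choose $K$ and $\delta$ so that $\mathbb P^*(\Phi_\tau>\theta/8)\le p/4$.

Lemma 3 gives $Z_0\ge\mathbb E^*[RZ_\tau]$, where $R=e^{-2\int_0^\tau H}\,d\mathbb P/d\mathbb P^*$. Put $\epsilon=2\zeta-8/\sigma$. By (7), $|\epsilon|\le C/L$ before $\tau$. Girsanov's formula and Itô's formula for $\log\sigma$ yield
$$\log R=2\log\frac{\sigma_\tau}{\sigma_0}+\int_0^\tau\Big(\frac8{\sigma^2}-2H-\frac{2\epsilon}\sigma-\frac{\epsilon^2}{16}\Big)ds+\int_0^\tau\frac\epsilon{\sqrt8}\,dB^*.$$
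Here $8/\sigma^2-2H\ge-C/L^2$ and $\mathbb E^*\int_0^\tau ds/\sigma\le L/4$. The negative parts of both integrals thus have mean at most $C$.

With $\mathbb P^*$-probability at least $p/2$, we therefore have $R\ge c\rho^2/L^2$ and one of the following:

- $Z_\tau\ge1$;
- $\sigma_\tau=K\rho$ and $\Phi_\tau\le\theta/8$.

It remains to show that $Z_\tau\ge c$ in the second case.

*Step 3: the small scale.* Restart the pair from such a state under $\mathbb P$. The density $k_{K\rho}$ gives mass at least $\frac12$ to $[0,K^2\rho^2]$. So some $q$ in that interval satisfies $\mathbb E[\Theta(X_q)+\Theta(Y_q)]\le\theta/4$.

Let $\eta=\eta(11K,d)$, and let $\tau'$ be the first time when $Z\ge\eta/4$. Before $\tau'$ the drift of $\sigma^2$ is at most $28$. Hence, with probability at least $\frac12$, either $\tau'\le q$ or Lemma 5 applies at time $q$. Before the pair meets, $\sigma-\tilde\sigma$ grows at rate at most $2Z$. It follows that
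$$\mathbb P(\tau'\le3K^2\rho^2)\ge\eta/2.$$

By (7), $e^{-Cs/L^2}/\sigma_s$ is a supermartingale. So $\sigma\ge c\eta\rho$ on $[0,3K^2\rho^2]$, outside an event of probability $\eta/4$. On the remaining event, $\int_0^{\tau'}H$ is bounded in terms of $K$ and $\eta$. Stopping the supermartingale of Lemma 3 at $\tau'\wedge3K^2\rho^2$ gives the required lower bound. Decreasing $\delta$ once more finishes the proof. ∎

### 3.4. The uniform remainder

**Lemma 7.** *There is a constant $T$ such that every pair with $\sigma_0\le\frac34$, started at a clock $t\ge T+3$, satisfies $\mathbb EA_T\ge c\,\ell^2\|G_t\|$.*

*Proof.* Put $\mathcal L=\mathbb EA_T/\|G_t\|$. Since $a\ge\ell^2$, we may assume that $\mathcal L/a$ is as small a constant as we wish. By (8),
$$\mathbb E\int_0^TZ\sigma\,1_{\{\sigma\ge L\}}\,ds\le C\mathcal L. \tag{17}$$

*Step 1: time spent at scale $a$.* The model has $\tilde\sigma_1\le\frac12$ with probability at least $c$. By (8) and (9), the event $\{\tilde\sigma_1\le\frac12,\ \sigma_1>\frac34\}$ has probability at most $C\mathcal L$. Thus $\mathbb P(r_1\ge\frac14)\ge c$. Lemma 4 then gives $\ell_1\ge c$.

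Let $\mathbb M$ be the restriction of $ds\otimes\mathbb P$ to $\{1\le s\le T-1,\ a\le\sigma_s\le2a\}$. Take a smooth nondecreasing $\chi$ that is $0$ below $1$ and $1$ above $2$, and define $f$ by
$$f'(\sigma)=\chi(\sigma/a)\,e^{C_1L^2/\sigma^2}.$$
For a suitable $C_1$, Lemma 1 gives $4f''+2\Psi f'\le Ca^{-1}1_{[a,2a]}$. Also $0\le f'\le C$, and $f'\ge1$ on $[\frac34,1]$.

Since $e^{\pi^2s}\sin(\pi r_s/2)$ is a supermartingale, $\mathbb Er_s\le e^{-\pi^2s}$. For a large constant $T$, Itô's formula and (17) now give
$$c\le\mathbb E[f(\sigma_{T-1})-f(\sigma_1)]\le C\,\frac{|\mathbb M|+\mathcal L}a,$$
where $|\mathbb M|$ is the total mass. Thus $|\mathbb M|\ge ca$. Lemma 4 gives $|\mathbb M|\le Ca$.

The times in $[1,T-1]$ at which less than $\kappa L^2$ remains in the step have total length at most $(T+1)\kappa$. By Lemma 4, we can fix $\kappa$ so that they carry at most a quarter of the mass of $\mathbb M$.

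*Step 2: most of these pairs move freely.* Let $\rho=\varepsilon\ell$, where $\varepsilon$ is a small constant, and let $M=\varepsilon^{-1/3}$. The drift of $(\sigma-2a)_+^2$ is at most $24+4Z\sigma1_{\{\sigma\ge a\}}$. By optional stopping and (17), the event that $\sigma$ exceeds $Ma$ during $[s,s+3a^2]$ has $\mathbb M$-measure at most
$$C(|\mathbb M|+\mathcal L)/M^2\le Ca/M^2.$$
Off this event both points remain in $S_M$. By the definition of $\Theta$ and Lemma 4, every $q\in[0,a^2]$ satisfies
$$\int[\Theta(X_{s+q})+\Theta(Y_{s+q})]\,d\mathbb M\le\frac{Ca}{M^2}+\frac{C\rho Ma}\ell\le C\varepsilon^{2/3}a. \tag{18}$$

*Step 3: the case $L\ge\ell$.* Here $a=L$. Average (18) over $q$. For small $\varepsilon$, Lemma 6 applies on a set of $\mathbb M$-measure at least $|\mathbb M|/2$. On that set $Z\sigma\ge\delta\rho^2/L$, and (17) gives $\mathcal L\ge c\rho^2$.

*Step 4: the case $L<\ell$.* Here $a=\ell$. Take $q=0$ in (18). For small $\varepsilon$, we have $\Theta(X_s)+\Theta(Y_s)\le\theta$ on a set of $\mathbb M$-measure at least $|\mathbb M|/2$. Put $\eta=\eta(2/\varepsilon,d)$.

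Suppose first that $\rho\le\eta$. Then Lemma 5 applies on this set. At the time in (11), inequality (8) gives $G(\tilde\sigma)-G(\sigma)\ge c\rho^3\|G_t\|$, because $L\le\rho/\varepsilon$. By (9), the conditional mean of $A_{s+2\rho^2}-A_s$ is at least $c\rho^3\|G_t\|$. Integration against $\mathbb M$ gives $2\rho^2\mathcal L\ge c\rho^3\ell$, as required.

Suppose finally that $\rho>\eta$, so that $\ell\ge\ell_0:=\eta/\varepsilon$. We repeat the argument with a smaller scale. Since $\ell$ is now bounded below, Lemma 4 with $M=1/a$ gives $\int|\Pi b_t|\,d\nu_t\le C$. For any $\rho$ and $s\ge1$, it follows that
$$\mathbb E[\Theta(X_s)+\Theta(Y_s)]\le C\rho.$$
Step 1 gives $|\mathbb M|\ge ca'$ for every scale $a'\in[L,1/100]$ in place of $a$, provided $\mathcal L/a'$ is small. Fix a large constant $K'$, then a constant $\rho'\le\min(\eta(2K',d),1/(100K'))$, and put $a'=K'\rho'$. If $\mathcal L/a'$ is not small, then $\mathcal L\ge c$ and we are done. Otherwise there are two cases.

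If $L\le a'$, use the scales $a'$ and $\rho'$. The condition $\Theta(X_s)+\Theta(Y_s)\le\theta$ fails on mass at most $C\rho'/\theta$, which is less than $|\mathbb M|/2$ by the choice of $K'$. Lemma 5 gives $\mathcal L\ge c$ as above.

If $L>a'$, use the scale $L$, so that $|\mathbb M|\ge ca'$. Choose $\kappa$, and then $\rho$, as sufficiently small constants. The hypotheses of Lemma 6 then fail on mass at most $(T+1)\kappa+C\rho/\delta<|\mathbb M|/2$. Step 3 gives $\mathcal L\ge c$. ∎

**Theorem 2.** *For every $d\ge2$ there is $c_d>0$ such that, under Assumption 1 and for all $h>0$,*
$$\gamma(h)\ge\gamma_D(h)+c_d\,\ell_2^2/D^4.$$

*Proof.* Let $t\ge T+4$. We claim that every pair satisfies $\mathbb EA_{T+1}\ge c\ell^2G_t(\sigma_0)$. For $\sigma_0\le\frac34$ this follows from Lemma 7.

Otherwise the model, whose drift is bounded on $[\frac12,1]$, reaches $\frac12$ by time $1$ with probability at least $cr_0$. If $\sigma>\frac34$ at that time, then $G(\tilde\sigma)-G(\sigma)\ge c\|G_t\|$. If $\sigma\le\frac34$, Lemma 7 applies from that time. By (9) and (8),
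$$\mathbb EA_{T+1}\ge cr_0\ell^2\|G_t\|\ge c\ell^2G_t(\sigma_0).$$

The mean of $G(\sigma)$ thus falls by a factor $1-c\ell^2$ over each interval of length $T+1$. A pair started at clock $nh$ fails to meet with probability at most $Ce^{-c\ell^2nh}\|G_{nh}\|$. Conclude as in Theorem 1, and rescale. ∎

## 4. Three test cases

Constants in this section may depend on $\Omega$ and $V$ unless they carry the subscript $d$. Let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues of $-\Delta+V$. Let $\phi$ be the ground state, with $\sup\phi=1$. On a bounded Lipschitz domain, $p_t(x,y)\le C_t\phi(x)\phi(y)$ [15]. In particular, $Q_h$ is compact and its eigenfunctions with nonzero eigenvalue are bounded.

### 4.1. Short steps

We show that $\gamma(h)\to\mu_1$, the first positive Neumann eigenvalue, as $h\to0$. Put
$$\mathcal E_h(f)=\tfrac12\iint(f(x)-f(y))^2p_h(x,y)\,dx\,dy.$$
Then $1-e^{-h\gamma(h)}$ is the minimum of $\mathcal E_h(f)/\int(f-\nu(f))^2u_h$. Smooth test functions and the Gaussian upper bound on $p_h$ give $\limsup\gamma(h)\le\mu_1$.

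Let $f_h$ be a corresponding eigenfunction with $\|f_h\|_\infty=1$. By (4), a pair fails to meet by time $1$ with probability at most $Cr_0$. Applying this to $Q_h^{\lceil1/h\rceil}f_h$ shows that the $f_h$ are uniformly Lipschitz. Along a subsequence realizing $\liminf\gamma(h)$, they converge uniformly to some $f\ne0$ with $\int f=0$.

For a smooth vector field $\psi$ with compact support in $\Omega$,
$$\int\nabla f\cdot\psi=\lim\frac1{2h}\iint(f_h(y)-f_h(x))\,\psi(x)\cdot(y-x)\,p_h\le\liminf\Big(\frac{\mathcal E_h(f_h)}h\Big)^{1/2}\|\psi\|_2.$$
The equality holds because the killed mass tends to zero uniformly on the support of $\psi$, so $p_h$ may be replaced by the Gaussian kernel. Hence $\liminf\gamma(h)\ge\mu_1$.

Since $\nu$ tends to the uniform law, $\ell_2$ becomes comparable to the second John semi-axis. Theorem 2 thus contains [3] and [5, Theorem 2].

### 4.2. Long steps

Subtract $\lambda_1$ from $V$. Then $\phi\le u_h\le C\phi$ for $h\ge1$, and $P_1\phi^{-1}P_1$ is bounded on $L^2(dx)$. The nonzero eigenvalues of $Q_h$ are those of $P_{h/2}u_h^{-1}P_{h/2}$. For $h\ge2$ this operator lies between $cP_h$ and $CP_{h-2}$. The min–max principle gives $\gamma(h)\to\lambda_2-\lambda_1$.

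Also $\nu\to\phi\,dx/\int\phi$. Writing $\ell_2(\phi)$ for the second principal standard deviation of this law, we obtain
$$\lambda_2-\lambda_1\ge\frac{3\pi^2}{D^2}+c_d\,\frac{\ell_2(\phi)^2}{D^4}$$
for every convex potential. This is consistent with [6], since a potential can concentrate $\phi$ along a diameter.

For every $h$, the inequality $\phi\le u_h$ and (10) place $\{\phi\ge\frac12\}$ inside $\{\|x\|\le C_d\}$. When $V=0$, convexity gives $|\nabla\phi|\le\sqrt{\lambda_1}$ [16]. This level set then contains a ball of radius $1/(2\sqrt{\lambda_1})\ge c_dw$. Thus, for $V=0$,
$$\gamma(h)\ge\gamma_D(h)+c_d\,w^2/D^4\qquad\text{for all }h>0.$$

### 4.3. Boxes

Let $V=0$, and let $\Omega$ be a box of diameter $1$ with sides $w_1\ge\dots\ge w_d$. The survival probability is a product of symmetric concave functions, so $\ell_2$ is comparable to $w_2$. Test functions of the first coordinate give
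$$e^{-h\gamma(h)}\ge m(h/w_1^2),$$
where $m(s)$ is the second eigenvalue of $Q_s$ on the unit interval.

Fix $h$. The Rayleigh quotient of the eigenfunction for $m(h)$ is differentiable in the step length. Hence $m(h/w_1^2)\ge m(h)-C_h(1-w_1)$. Since $1-w_1\le dw_2^2$, for small $w_2$ we get
$$c_d\,\ell_2^2\le\gamma(h)-\gamma_D(h)\le C_{d,h}\,\ell_2^2.$$
The leading term and the order of the remainder in (1) are therefore optimal for every $h$. For $d\ge3$, the width $w_d$ can be arbitrarily small compared with $\ell_2$.

## 5. Conclusion

Among convex domains of a given diameter, the interval has the slowest non-exit kernel at every time step. The excess rate of any other domain is bounded below by the transverse variance of $1-\mathbb P_{\rm exit}$. The output of the exit network in [1] thus controls the memory of the generator's exact target.

The result concerns exact kernels for Brownian motion with convex killing. We have not treated learning errors, drifts or variable diffusivities, and the proof of Lemma 5 gives no numerical value for $c_d$.

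## References

[1] M. Yang, Y. Liu, D. del-Castillo-Negrete, Y. Cao, G. Zhang. Generative AI models for learning flow maps of stochastic dynamical systems in bounded domains. arXiv:2507.15990.

[2] K. Burdzy, Z.-Q. Chen. Discrete approximations to reflected Brownian motion. *Ann. Probab.* 36, 2008.

[3] L. E. Payne, H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* 5, 1960.

[4] B. Andrews, J. Clutterbuck. Proof of the fundamental gap conjecture. *J. Amer. Math. Soc.* 24, 2011.

[5] V. Amato, D. Bucur, I. Fragalà. The geometric size of the fundamental gap. arXiv:2407.01341.

[6] The infimum of the fundamental gap over convex potentials in Euclidean space. arXiv:2612.49514.

[7] F. Gong, H. Li, D. Luo. A probabilistic proof of the fundamental gap conjecture via the coupling by reflection. arXiv:1303.2459.

[8] T. Lindvall, L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14, 1986.

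[9] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

[10] R. S. Ellis, J. L. Monroe, C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Comm. Math. Phys.* 46, 1976.

[11] D. G. Aronson, J. Serrin. Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.* 25, 1967.

[12] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.

[13] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[14] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

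[15] E. B. Davies, B. Simon. Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians. *J. Funct. Anal.* 59, 1984.

[16] L. E. Payne, I. Stakgold. On the mean value of the fundamental mode in the fixed membrane problem. *Applicable Anal.* 3, 1973.
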